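# Compactness and minimax values for subcritical superlinear elliptic equations with arbitrary convex boundary terms

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — Let $\Omega$ be a bounded domain of class $C^1$ and $E$ the energy of the equation $-\Delta u=g(x,u)$. Assume that $g$ is superlinear, subcritical and of regular growth, for instance $g=\lambda u+|u|^{p-2}u$. We show that $E(u)$ and the $H^{-1}$ norm of $\Delta u+g(x,u)$ control the $H^1$ norm of $u$, although no boundary condition is imposed. Hence $E+\psi$ satisfies the Palais-Smale condition for every proper, convex, lower semicontinuous function $\psi$ of the trace. This fails in a thin triangle. If $g$ is odd and $\psi$ is even, there is an unbounded sequence of minimax critical values. For asymptotically pure powers these values obey a Weyl law whose constant does not depend on $\psi$. In smooth domains of dimension at least three, unbounded critical values exist for every even $\psi$ and every odd subcritical $g(u)$ satisfying the Ambrosetti-Rabinowitz condition.

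## INTRODUCTION

This paper asks to what extent the minimax theory of superlinear elliptic equations depends on the boundary condition. Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with boundary $\Gamma$. The model problem is

$$-\Delta u=\lambda u+|u|^{p-2}u\ \text{ in }\Omega,\qquad -\partial u/\partial n\in\beta(u)\ \text{ on }\Gamma. \tag{1}$$

Here $p>2$ is subcritical and $\beta$ is the subdifferential of a convex lower semicontinuous (l.s.c.) function $B:\mathbb R\to[0,+\infty]$. Weak solutions are the critical points, in the sense of Szulkin [19], of $I=E+\psi$, where $E$ is the energy of the equation and $\psi(u)=\int_\Gamma B(u)\,d\sigma$.

For the Dirichlet condition, Ambrosetti and Rabinowitz [1] found infinitely many solutions. Szulkin [19, Theorem 5.8 and Corollary 5.10] obtained the same conclusion for even $B$ in two cases. Either

$$B(2t)\le cB(t)\quad\text{and}\quad st\le qB(t)\ \ \forall s\in\beta(t),\quad\text{with } q<p, \tag{2}$$

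or $B$ is infinite outside a bounded interval. He noted that these restrictions serve only to verify the Palais-Smale condition.

The two cases correspond to two test functions. The first is $u$ itself, which is suitable when $B$ grows slowly. The second is $u$ minus an extension of its trace, which is suitable when $B$ keeps the trace small. Neither argument covers a function $B$ that alternates between slow and fast growth, a constraint $|u|\le\varphi(x)$ on $\Gamma$ with arbitrary measurable $\varphi$, or a general nonlocal condition. The later results known to us concern linear conditions or again prescribe the growth of the boundary term; see e.g. [2] [13] [16] [23]. Struwe's monotonicity method [18] avoids such hypotheses, but only for almost every value of an additional parameter.

We show that no growth condition on the boundary term is needed. The reason is the inequality

$$E(u)+C\,\|\Delta u+g(x,u)\|_{H^{-1}(\Omega)}^2\ \ge\ C^{-1}\|u\|_{H^1(\Omega)}^2-C\qquad\forall u\in H^1(\Omega), \tag{3}$$

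which holds if $\Gamma$ is of class $C^1$ and $g$ satisfies hypothesis (G) of Section 1, as the nonlinearity in (1) does. In particular, the energy is coercive on the set of all $H^1$ solutions of the equation, whatever their boundary values. For $u\in H^1_0$, (3) is the familiar computation of [1]. In $H^1$ it depends on the geometry, and it is false in a thin triangle.

It follows that $E+\psi$ satisfies the Palais-Smale condition for every proper convex l.s.c. function $\psi$ of the trace, even or not. In the even case we obtain infinitely many solutions. For problem (1) with $B$ even and $B(0)=0$, we find distinct pairs of solutions $\pm u_k$ with

$$I(u_k)=(\kappa+o(1))\,|\Omega|^{1-\gamma}k^{\gamma},\qquad \gamma=\frac{2p}{N(p-2)}, \tag{4}$$

where $\kappa>0$ depends only on $N$ and $p$, and the error is uniform in $B$. For the Dirichlet problem the order of growth $k^\gamma$ is due to Bahri and Lions [3] and Tanaka [20]. We are not aware of an earlier proof that a limit exists, even in that case.

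The proof of (3) uses dilation in the direction normal to $\Gamma$, which leaves the trace unchanged. A large dilation gives (3) up to a multiple of the squared $L^2$ norm of the normal derivative. An infinitesimal dilation bounds that norm by the energy. Identities of Pohozaev type have been used for a priori bounds in minimax problems before, e.g. in [6] [12]. Here $u$ is only an approximate solution, so we must confine the identity to a layer adapted to $u$. The layer is defined by a slowly varying majorant of the energy density, similar to Tao's frequency envelopes [21]. The proof of (4) follows the packing argument of Gromov [11], Liokumovich, Marques and Neves [14] and Mazurowski [15].

Two restrictions should be kept in mind. Hypothesis (G) is stronger than the Ambrosetti-Rabinowitz condition. Under the latter alone we prove multiplicity, but not the Palais-Smale condition, and we assume that $g$ is subcritical and independent of $x$, $\Gamma$ is smooth and $N\ge3$. Also, we obtain infinitely many solutions only for even functions, which excludes the Signorini condition.

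Section 1 collects the hypotheses. Inequality (3) is proved in Section 2. Section 3 treats the Palais-Smale condition and the counterexample, and Section 4 treats even functions. Boundary value problems are discussed in Section 5.

## 1. PRELIMINARIES

Unless otherwise stated, $\Gamma$ is of class $C^1$. We write $H^1=H^1(\Omega)$, $\|u\|^2=\|\nabla u\|_2^2+\|u\|_2^2$ and $\delta(x)=\operatorname{dist}(x,\Gamma)$. The norm of $H^{-1}(U)$ is dual to the norm $\|\nabla\cdot\|_2$ of $H^1_0(U)$. Let $2^*=2N/(N-2)$, or $2^*=\infty$ if $N=2$, and fix $2<q\le p<2^*$.

A positive function $\Theta\in C^1(0,\infty)$ will be called a *gauge* if

$$q\,\Theta(s)\le s\,\Theta'(s)\le p\,\Theta(s)\qquad\forall s>0 .$$

We set $\Theta(0)=0$. Then $\Theta(s)/s^q$ is nondecreasing and $\Theta(s)/s^p$ is nonincreasing. Distinguishing the cases $t\le\varepsilon s/p$ and $t>\varepsilon s/p$, we get

$$\Theta'(s)\,t\le\varepsilon\Theta(s)+C_\varepsilon\Theta(t). \tag{5}$$

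Let $g\in C(\overline\Omega\times\mathbb R)$ and $G(x,t)=\int_0^tg(x,s)\,ds$. Our main hypothesis is the following.

**(G)** There are a gauge $\Theta$, a constant $C_0$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that

$$|g(x,t)|\le C_0\Theta'(1+|t|),\qquad |g(x,t)-g(y,t)|\le\omega(|x-y|)\,\Theta'(1+|t|),$$
$$G(x,t)\ge C_0^{-1}\Theta(1+|t|)-C_0,\qquad t\,g(x,t)\ge q\,G(x,t)-C_0 .$$

The nonlinearity in (1) satisfies (G) with $\Theta(s)=s^p$ and any $q\in(2,p)$. Every odd $g(t)$ with $0<qG(t)\le tg(t)\le pG(t)$ for large $t$ satisfies (G) too. We shall also consider the hypothesis

**(AR)** $g=g(t)$, $\ |g(t)|\le C(1+|t|^{p-1})$, and $0<qG(t)\le tg(t)$ for large $|t|$.

In both cases

$$E(u)=\int_\Omega\Big(\tfrac12|\nabla u|^2-G(x,u)\Big)dx$$

is of class $C^1$ on $H^1$, and its gradient is a compact perturbation of the identity. Set

$$R(u)=\|\Delta u+g(x,u)\|_{H^{-1}(\Omega)} .$$

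A function $\psi$ on $H^1$ is a *boundary function* if $\psi(u+v)=\psi(u)$ for all $v\in H^1_0$. We study $I=E+\Psi+\psi$ under the following hypothesis.

**(B)** $\Psi$ and $\psi$ are boundary functions. The function $\psi:H^1\to(-\infty,+\infty]$ is proper, convex and l.s.c. The function $\Psi$ is of class $C^1$ and bounded below, and $\Psi'$ maps bounded sets into compact sets.

The main case is $\Psi=0$. Put $\Phi=E+\Psi$. Following [19], consider for $\psi(u)<\infty$ the inequality

$$\langle\Phi'(u),v-u\rangle+\psi(v)-\psi(u)\ge-\varepsilon\|v-u\|\qquad\forall v\in H^1. \tag{6}$$

A point $u$ is *critical* if (6) holds with $\varepsilon=0$. The set of critical points with $I(u)=c$ is denoted by $K_c$. Condition (PS) requires $(u_n)$ to have a convergent subsequence whenever $I(u_n)$ has a finite limit and $u_n$ satisfies (6) with $\varepsilon=\varepsilon_n\to0$.

We shall need the $\mathbb Z_2$-cohomological index $i$ of Fadell and Rabinowitz [10]. In the next statement all sets are closed symmetric subsets of a Banach space and do not contain $0$.

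**1.1. PROPOSITION.** —

*i) If there is an odd continuous map $K\to K'$, then $i(K)\le i(K')$. Moreover $i(S^{k-1})=k$ and $i(\emptyset)=0$.*

*ii) $i(K\cup K')\le i(K)+i(K')$.*

*iii) A compact set has finite index, equal to that of its closed $\rho$-neighbourhood for small $\rho$.*

*iv) Let $K$ be compact and let $f:K\times[0,1]\to F_0\cup F_1$ be continuous and odd in the first variable, with $f(K\times\{j\})\subset F_j$ for $j=0,1$. Then $i\big(f(K\times[0,1])\cap F_0\cap F_1\big)\ge i(K)$.*

*v) If $K,K'$ are compact polyhedra lying in subspaces with trivial intersection, their join satisfies $i(K*K')\ge i(K)+i(K')$.*

*Proof.* — For i)–iv) see [10] and [17, Proposition 2.12]. For v), let $\alpha$ be the antipodal map. By the Smith sequence (cf. [8]), $i(K)\ge k$ if and only if there are mod 2 chains $c_0,\dots,c_{k-1}$ in $K$ such that $c_0$ consists of an odd number of points and $\partial c_j=(1+\alpha)c_{j-1}$. Let $c'_0,\dots,c'_{l-1}$ be such chains in $K'$, and set $z=(1+\alpha)c_{k-1}$. Then $c_0,\dots,c_{k-1},z*c_0',\dots,z*c'_{l-1}$ are such chains in $K*K'$. □

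## 2. AN A PRIORI INEQUALITY

For $u\in H^1$ set

$$a=|\nabla u|^2+\Theta(1+|u|),\qquad A(u)=\int_\Omega a\,dx .$$

Since $q>2$, we have $\|u\|_2^2\le\varepsilon A(u)+C_\varepsilon$ for every $\varepsilon>0$. So the next result contains (3).

**2.1. THEOREM.** — *Suppose that $\Gamma$ is of class $C^1$ and $g$ satisfies (G). Then there is a constant $C$ such that*

$$E(u)+CR(u)^2\ge C^{-1}A(u)-C\qquad\forall u\in H^1 .$$

The proof requires three lemmas. Extend the inner unit normal of $\Gamma$ to a continuous field $\nu$ on $\mathbb R^N$ with $|\nu|\le1$, and put

$$V(u)=\int_\Omega(\nu\cdot\nabla u)^2dx .$$

We have $\nu(x)\cdot(y-x)=o(|y-x|)$ uniformly for $x,y\in\Gamma$. By Whitney's extension theorem there is therefore a compactly supported $C^1$ vector field $Y$ with $Y=0$ and $DY=\nu\otimes\nu$ on $\Gamma$. After enlarging $\omega$, we have in $\Omega$

$$|Y|\le C\delta,\qquad |DY-\nu\otimes\nu|+|\operatorname{div}Y-1|\le\omega(\delta). \tag{7}$$

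Fix $q_0\in(2,q)$. By (G) there is a $c>0$ such that

$$\tfrac12|\nabla u|^2-G(x,u)-q_0^{-1}\big(|\nabla u|^2-u\,g(x,u)\big)\ge ca-C. \tag{8}$$

We often omit the argument $u$ in $E$, $A$, $R$ and $V$.

**2.2. LEMMA.** — *There are constants $c_1,C_1>0$ such that $E\ge c_1A-C_1(V+R^2+1)$ on $H^1$.*

*Proof.* — Let $\tau>1$ and let $\phi$ be the flow of $Y$ at time $\log\tau$. This is a $C^1$ diffeomorphism which fixes $\Gamma$ pointwise and preserves $\Omega$. On $\Gamma$ we have $D\phi=\mathrm{id}+(\tau-1)\nu\otimes\nu$. Hence, in a neighbourhood of $\Gamma$ depending on $\tau$,

$$\det D\phi\ge\tau/2,\qquad |D\phi(x)^T\xi|\le2|\xi|+\tau|\nu(\phi(x))\cdot\xi|\quad\forall\xi\in\mathbb R^N .$$

Take a smooth $\zeta$ supported in this neighbourhood, with $0\le\zeta\le1$ and $\zeta=1$ on $\Gamma$. Set $v=\zeta\,(u\circ\phi)$. Then $u-v\in H^1_0$, and a change of variables gives

$$\int_\Omega\big(|\nabla v|^2+\Theta(|v|)\big)\le\frac{34}{\tau}A+8\tau V+C_\tau\|u\|_2^2\le\frac{35}{\tau}A+8\tau V+C'_\tau .$$

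We have $|\langle E'(u),u-v\rangle|\le R\,(\|\nabla u\|_2+\|\nabla v\|_2)$. Estimating $\langle E'(u),v\rangle$ by (5), we obtain for every $\varepsilon>0$

$$|\langle E'(u),u\rangle|\le\varepsilon A+C_\varepsilon R^2+C_\varepsilon\int_\Omega\big(|\nabla v|^2+\Theta(|v|)\big),$$

with $C_\varepsilon$ independent of $\tau$. For large $\tau$ the right-hand side is at most $2\varepsilon A+C(V+R^2+1)$. It remains to integrate (8) and take $\varepsilon$ small. □

For $F\in C^1(\mathbb R)$ and a Lipschitz vector field $Z$, define the inner variation

$$T_F(w,Z)=\int\Big[(DZ\,\nabla w)\cdot\nabla w-\big(\tfrac12|\nabla w|^2-F(w)\big)\operatorname{div}Z\Big].$$

The next lemma says that it is small for approximate solutions of bounded size. Let $\mathbb B$ be the unit ball.

**2.3. LEMMA.** — *Given $m_1,\eta>0$, there is a constant $C=C(m_1,\eta,N,p,q,C_0)$ with the following property. Let $\tilde\Theta$ be a gauge with $\tilde\Theta(1)=1$, let $\sigma>0$, and assume $|F'(t)|\le C_0\tilde\Theta'(\sigma+|t|)$. Let $w\in H^1(\mathbb B)$ satisfy*

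$$m:=\int_{\mathbb B}\big(|\nabla w|^2+\tilde\Theta(\sigma+|w|)\big)\le m_1 .$$

*Then, for every 1-Lipschitz field $Z$ vanishing outside $\frac12\mathbb B$,*

$$|T_F(w,Z)|\le\eta m+C\,\|\Delta w+F'(w)\|^2_{H^{-1}(\mathbb B)} .$$

*Proof.* — Write $T_F=Q+P$ with $P=\int F(w)\operatorname{div}Z$, and let $d=\|\Delta w+F'(w)\|_{H^{-1}}$. If $w\in H^2_{loc}$, then $Q=-\int\Delta w\;Z\cdot\nabla w$. So $Q$ vanishes on harmonic functions. Comparing $w$ with the harmonic function having the same trace, we find

$$|Q|\le C\|\nabla w\|_2\,\|\Delta w\|_{H^{-1}} .$$

We have $\tilde\Theta(s)\le s^q$ for $s\le1$ and $\tilde\Theta(s)\le s^p$ for $s\ge1$. Thus $\tilde\Theta(s)/s\le\tilde\Theta(s)^{1-1/q}+\tilde\Theta(s)^{1-1/p}$. With $p'=p/(p-1)$ and constants depending on $m_1$, this gives

$$\|\tilde\Theta'(\sigma+|w|)\|_{p'}\le Cm^{1-1/q}. \tag{9}$$

Since $\int\operatorname{div}Z=0$ and $\tilde\Theta(s)/s$ is increasing, the Sobolev-Poincaré inequality yields

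$$|P|\le C\iint|F(w(x))-F(w(y))|\,dx\,dy\le C\,\|\tilde\Theta'(\sigma+|w|)\|_{p'}\|\nabla w\|_2 .$$

As $L^{p'}\subset H^{-1}$, we conclude that

$$|T_F(w,Z)|\le C\big(m^{3/2-1/q}+m^{1/2}d\big). \tag{10}$$

Since $3/2-1/q>1$, this proves the assertion when $m$ is below some $m_0>0$.

If the lemma is false, there are therefore data with index $k$ such that $|Q_k+P_k|>\eta m_0+kd_k^2$. By (10), $d_k\to0$. The sequences $\sigma_k$ and $\|w_k\|_{H^1}$ are bounded, because $\tilde\Theta_k(s)\ge s^q$ for $s\ge1$. Hence $|F_k'(t)|\le C(1+|t|^{p-1})$. Passing to a subsequence, we may assume that:

- $w_k\to w$ weakly in $H^1$ and strongly in $L^p$;
- $F_k'(w_k)\to f$ weakly in $L^{p'}$, hence strongly in $H^{-1}$;
- $Z_k\to Z$ uniformly and $DZ_k\to DZ$ weakly$^*$ in $L^\infty$.

Then $-\Delta w=f$ and $|f|\le C(1+|w|^{p-1})$. Since $p<2^*$, the usual bootstrap gives $w\in L^\infty_{loc}\cap H^2_{loc}$. By Caccioppoli's inequality, $w_k\to w$ in $H^1(\frac34\mathbb B)$. Consequently $Q_k\to\int f\,Z\cdot\nabla w$.

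Now restrict all functions to $\frac34\mathbb B$. Let $v_k$ be the truncation of $w_k$ at the levels $\pm(1+\sup|w|)$. The measure of $\{v_k\ne w_k\}$ tends to $0$. Hence $v_k\to w$ in $H^1$, and both $F_k(v_k)-F_k(w_k)$ and $F_k'(v_k)-F_k'(w_k)$ tend to $0$ in $L^1$. The functions $F_k'(v_k)$ are uniformly bounded, so they converge to $f$ weakly in $L^2$. Therefore

$$P_k=-\int F_k'(v_k)\,Z_k\cdot\nabla v_k+o(1)\to-\int f\,Z\cdot\nabla w .$$

Thus $Q_k+P_k\to0$, a contradiction. □

**2.4. LEMMA.** — *For each $\varepsilon>0$ there is a $C_\varepsilon$ such that $E\ge(\frac12-\frac1q)V-\varepsilon A-C_\varepsilon(R^2+1)$ on $H^1$.*

*Proof.* — We use parameters $L\ge1$, $\eta>0$ and $\rho>0$, to be chosen in this order. Constants $C$ are independent of them, and constants $C'$ may depend on them. No constant depends on $u$.

*Step 1: the layer.* For $r>0$ define $M(r)>0$ by $\Theta(M)=M^2/r^2$, and let $H(r)=\Theta(M(r))$. Then $H$ is decreasing, $r|H'|\le CH$, and

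$$t^2/r^2\le H(r)+\Theta(|t|)\qquad\forall t\in\mathbb R. \tag{11}$$

For $x\in\Omega$ put

$$a^*(x)=e^LH(\rho)+\int_\Omega\frac{\delta(y)\,a(y)}{(\delta(y)+|x-y|)^{N+1}}\,dy .$$

The kernel has bounded integral with respect to $x$, and $\delta(y)+|x-y|\ge\delta(x)$. It follows that

$$\int_\Omega a^*\le CA+C',\qquad|\nabla a^*|\le\frac{Ca^*}{\delta},\qquad\int_{|y-x|<\delta(x)/2}a\,dy\le C\delta(x)^Na^*(x). \tag{12}$$

Let $\chi$ be the function $1-L^{-1}\log\big(a^*/H(\delta)\big)$, truncated so as to take values in $[0,1]$. It is locally Lipschitz and has these properties:

a) $|\nabla\chi|\le C/(L\delta)$;

b) where $\chi<1$ we have $H(\delta)<a^*$, and hence $u^2/\delta^2\le a^*+a$ by (11);

c) where $\chi>0$ we have $a^*<e^LH(\delta)$, and hence $\delta<\rho$.

*Step 2: outside the layer.* Let $v=(1-\chi)u$. By a), b) and (12), we have $v/\delta\in L^2$ and $\int u^2|\nabla\chi|^2\le CL^{-2}A+C'$. So $v\in H^1_0$. The inequality $|\langle E'(u),v\rangle|\le R\|\nabla v\|_2$ gives

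$$\int(1-\chi)\,u\,g(x,u)\le\int(1-\chi)|\nabla u|^2+\frac CLA+C'(R^2+1).$$

Since $tg\ge qG-C_0$,

$$\int(1-\chi)\Big(\tfrac12|\nabla u|^2-G\Big)\ge\Big(\frac12-\frac1q\Big)\int(1-\chi)|\nabla u|^2-\frac CLA-C'(R^2+1). \tag{13}$$

*Step 3: inside the layer.* Let $Z=\chi Y$. Write $T(Z)$ for the inner variation of $u$ over $\Omega$, with $G(x,u)$ in place of $F(u)$. By (7), a) and c),

$$\Big|\,T(Z)-\int\chi\Big((\nu\cdot\nabla u)^2-\tfrac12|\nabla u|^2+G\Big)\Big|\le C\big(L^{-1}+\omega(\rho)\big)A. \tag{14}$$

Take a Whitney covering of $\Omega$ by balls $\mathbb B_j$ of bounded overlap, with centres $x_j$ and radii $r_j=\delta(x_j)/8$, together with a partition of unity $\theta_j$ such that $\operatorname{supp}\theta_j\subset\frac12\mathbb B_j$ and $|\nabla\theta_j|\le C/r_j$. The fields $Z_j=\theta_jZ$ are $C$-Lipschitz, and $T(Z)=\sum_jT(Z_j)$ by dominated convergence.

Suppose $Z_j\ne0$. Then $\chi(x)>0$ at some $x\in\mathbb B_j$, and $7r_j\le\delta(x)\le9r_j$. By c) and (12), $r_j<\rho$ and

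$$\int_{\mathbb B_j}a\le Ce^Lr_j^NH(r_j).$$

With $M=M(r_j)$, set

$$w(y)=\frac{u(x_j+r_jy)}{M},\qquad F(t)=\frac{G(x_j,Mt)}{\Theta(M)},\qquad\tilde\Theta(s)=\frac{\Theta(Ms)}{\Theta(M)},\qquad\sigma=\frac1M ,$$

and replace $Z_j$ by $r_j^{-1}Z_j(x_j+r_jy)$. Under this scaling $\int_{\mathbb B_j}a$, the inner variation and the squared $H^{-1}$ norm of the residual are all divided by $r_j^NH(r_j)$. So Lemma 2.3 applies with $m_1=Ce^L$.

Freezing the variable $x$ at $x_j$ changes $T(Z_j)$ by at most $C\omega(\rho)\int_{\mathbb B_j}a$. By (G) and (9), it changes the rescaled residual by at most $C_L\,\omega(\rho)\,m^{1/2}$ in $H^{-1}(\mathbb B)$. Hence

$$|T(Z_j)|\le\big(C\eta+C\omega(\rho)+C_{L,\eta}\,\omega(\rho)^2\big)\int_{\mathbb B_j}a+C_{L,\eta}R_j^2,$$

where $R_j=\|\Delta u+g(x,u)\|_{H^{-1}(\mathbb B_j)}$.

Choose $\varphi_j\in H^1_0(\mathbb B_j)$ with $\|\nabla\varphi_j\|_2=R_j$ and $\langle E'(u),\varphi_j\rangle=R_j^2$. Testing $E'(u)$ with finite sums of the $\varphi_j$ and using the bounded overlap, we get $\sum R_j^2\le CR^2$. Thus

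$$|T(Z)|\le\big(C\eta+C\omega(\rho)+C_{L,\eta}\,\omega(\rho)^2\big)A+C'R^2. \tag{15}$$

Now choose $L$ large, then $\eta$ small, then $\rho$ small. From (13)–(15),

$$E\ge\int\chi\,(\nu\cdot\nabla u)^2+\Big(\frac12-\frac1q\Big)\int(1-\chi)|\nabla u|^2-\varepsilon A-C'(R^2+1).$$

This implies the assertion. □

*Proof of Theorem 2.1.* — Let $C_2=C_1/(\frac12-\frac1q)$. Multiply the inequality of Lemma 2.4 by $C_2$, add that of Lemma 2.2, and take $\varepsilon=c_1/(2C_2)$. The terms containing $V$ cancel, and we obtain $(1+C_2)E\ge\frac12c_1A-C(R^2+1)$. □

For exact solutions the gauge can be dispensed with, at the price of a less precise conclusion.

**2.5. PROPOSITION.** — *Suppose that $N\ge3$, $\Gamma$ is smooth and $g$ satisfies (AR). Then for each $c_0$ the set $\{u\in H^1:R(u)=0,\ E(u)\le c_0\}$ is bounded in $H^1$.*

*Proof.* — In this proof $a=|\nabla u|^2+|G(u)|+1$ and $A=\int a$. Inequality (8) remains true. We take $\nu$ smooth and equal to $\nabla\delta$ in a collar $\{\delta<\rho_0\}$ which carries normal coordinates $(y,t)\in\Gamma\times(0,\rho_0)$.

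Let $u$ belong to the set in question. Then $u\in L^\infty_{loc}\cap H^2_{loc}$, so $T_G(u,Z)=0$ for compactly supported Lipschitz fields $Z$. By a cut-off, the same holds for all Lipschitz fields vanishing on $\Gamma$. For $\rho<\rho_0$ set

$$\theta=\min\{\delta/\rho,1\},\qquad Z=\Big(\int_0^\delta(1-s/\rho)^+ds\Big)\nu .$$

Then $DZ=(1-\theta)\nu\otimes\nu+O(\rho\theta)$, and therefore

$$\int(1-\theta)\Big(\tfrac12|\nabla u|^2-G\Big)\ge\int(1-\theta)(\nu\cdot\nabla u)^2-C\rho\int\theta a .$$

Testing the equation with $\theta u$ and using (8), we get

$$\int\theta\Big(\tfrac12|\nabla u|^2-G\Big)\ge c\int\theta a-C-\rho^{-1}\|u\|_2V^{1/2}.$$

Fix $\rho$ small and add these inequalities. This gives $V+\int\theta a\le C(1+\|u\|_2^2)$.

Integration along normals shows that $\|u\|_2^2\le Cs^2V+C\int_{\delta>s}u^2$ for small $s$. Since $G$ is superquadratic, it follows that $\|u\|_2^2\le\varepsilon(V+\int\theta a)+C_\varepsilon$. Hence

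$$V+\|u\|_2^2+\int\theta a\le C. \tag{16}$$

Scaling each variable separately in Sobolev's inequality gives $\|w\|_{2^*}^N\le C\prod_i\|\partial_iw\|_2$ on a half-space. Apply this in normal coordinates, using a partition of unity. By (16), the factor containing the normal derivative is bounded, and $u$ is bounded in $H^1$ away from $\Gamma$. Since $N\ge3$,

$$\int|u|^{2^*}\le CA^{(N-1)/(N-2)}\le CA^2 .$$

So $\int|u|^p\le C\tau^2$, where $\tau=A^{p/2^*}$.

Suppose that $A\to\infty$ along a sequence. Let $\zeta$ be a fixed smooth function with $\zeta(0)=1$ and $\zeta(t)=0$ for $t\ge\rho_0/2$. Put $v(y,t)=\zeta(\tau t)\,u(y,\tau t)$, extended by zero. Then $u-v\in H^1_0$. By (16),

$$\int\big(|\nabla v|^2+|v|^p\big)\le C(A/\tau+\tau)=o(A).$$

Distinguishing the cases $|v|\le\varepsilon|u|$ and $|v|>\varepsilon|u|$, we have $|g(u)v|\le\varepsilon ug(u)+C_\varepsilon(1+|v|^p)$. Testing the equation with $u-v$ therefore yields

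$$(1-\varepsilon)\,q\int G(u)\le\|\nabla u\|_2^2+o(A).$$

On the other hand $\|\nabla u\|_2^2\le2\int G(u)+2c_0$. If $(1-\varepsilon)q>2$, these two inequalities give $A=o(A)$, which is absurd. □

## 3. THE PALAIS-SMALE CONDITION

**3.1. THEOREM.** — *Suppose that $\Gamma$ is of class $C^1$ and that (G) and (B) hold. Then $I=E+\Psi+\psi$ satisfies (PS). Moreover $I(u)\ge C^{-1}\|u\|^2-C$ at all critical points.*

We prove a version in which $\psi$ may vary.

**3.2. LEMMA.** — *Under the same hypotheses, let $\psi_n$ be a nondecreasing sequence of proper convex l.s.c. boundary functions with supremum $\psi$. Suppose that $\Phi(u_n)+\psi_n(u_n)\to c\in\mathbb R$, and that $u_n$ satisfies (6) with $\psi_n$ in place of $\psi$ and $\varepsilon=\varepsilon_n\to0$. Then a subsequence of $(u_n)$ converges to a point of $K_c$.*

*Proof.* — Taking $v-u_n\in H^1_0$ in (6), we see that $R(u_n)\to0$. Since $\psi_1$ has a continuous affine minorant, $E(u_n)\le C(1+\|u_n\|)$. By Theorem 2.1, $(u_n)$ is bounded.

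We may assume that $u_n\to u$ weakly. For each $l$ we have $\liminf\psi_n(u_n)\ge\psi_l(u)$. Hence $\psi(u)\le\liminf\psi_n(u_n)<\infty$. Take $v=u$ in (6). Since $\psi_n\le\psi$ and $\Phi'$ is a compact perturbation of the identity,

$$\|u_n-u\|^2+\psi_n(u_n)-\psi(u)\le o(1).$$

So $u_n\to u$ and $\psi_n(u_n)\to\psi(u)$. Passing to the limit in (6), we obtain $u\in K_c$. □

*Proof of Theorem 3.1.* — Take $\psi_n=\psi$ in the lemma. The last assertion follows from Theorem 2.1, because $R=0$ at critical points and $\Psi+\psi\ge-C(1+\|\cdot\|)$. □

Thus the minimax theorems of [19, Sections 3 and 4] apply to $I$ as soon as their geometric hypotheses hold. The critical values are bounded below, so the a priori assumption discussed in [19, Remark 4.7] is also fulfilled. Here is one consequence that needs no symmetry.

**3.3. COROLLARY.** — *Under the hypotheses of Theorem 3.1, if $I$ has a local minimum $u_0$ with $I(u_0)<\infty$, then it has a second critical point.*

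*Proof.* — For $0\ne\varphi\in H^1_0$ we have $I(u_0+t\varphi)\to-\infty$ as $t\to\infty$. Apply [19, Corollary 3.3] to $I(u_0+\cdot)$. □

The regularity assumed of $\Gamma$ cannot be weakened to Lipschitz continuity.

**3.4. PROPOSITION.** — *Let $N=2$, $p>2$ and $g(t)=|t|^{p-2}t$. There are a triangle $\Omega$ and an even, proper, convex, l.s.c. boundary function $\psi$ such that $E+\psi$ has an unbounded sequence of critical points at level $0$.*

*Proof.* — In polar coordinates let $\Sigma=\{r>0,\ |\vartheta|<\alpha\}$. Fix $u_0=u_0(r)\in C_0^\infty(1,2)$ with $\int(\frac12u_0'^2-\frac1p|u_0|^p)\,r\,dr<0$. Set

$$s=\frac2{p-2},\qquad f(r)=(r^s+r^{-s})^{-1},\qquad z=f(r)\cos(\vartheta/\alpha).$$

For small $\alpha$ we have $-\Delta z\ge f/(4\alpha^2r^2)$ in $\Sigma$. If $|w|\le f$, then $|\Delta u_0+g(u_0+w)|\le Cf/r^2$, with $C$ independent of $\alpha$. Hence, for small $\alpha$, the functions $\pm4C\alpha^2z$ are a supersolution and a subsolution of

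$$-\Delta w=\Delta u_0+g(u_0+w).$$

Solve this equation between them on $\Sigma\cap\{1/n<r<n\}$ with zero boundary values, and let $n\to\infty$. We obtain a solution in $\Sigma$ with $|w|\le4C\alpha^2f$. Testing the approximate problems with their solutions shows that $\int_\Sigma|\nabla w|^2=O(\alpha^3)$. So $U=u_0+w$ solves $-\Delta U=g(U)$, and its energy in $\Sigma$ is $-c\alpha+O(\alpha^2)$ with $c>0$. Fix $\alpha$ so that this is negative.

Let $\Omega=\Sigma\cap\{x_1<1\}$ and $u_k(x)=t_k^sU(t_kx)$, where $t_k\to\infty$. For large $t_k$ the numbers $\|u_k\|^2$, $\|u_k\|_p^p$ and $-E(u_k)$ are all comparable to $\mu_k=t_k^{2s}$. The functionals $\ell_k=-E'(u_k)$ vanish on $H^1_0$, and $\|\ell_k\|\le C\mu_k^{1-1/p}$. Moreover,

$$m_k:=\ell_k(u_k)+E(u_k)\ge(1-2/p)\|u_k\|_p^p .$$

If $t_k$ increases fast enough, then $|\ell_j(u_k)|\le-E(u_k)$ for $j<k$ and $|\ell_j(u_k)|\le m_j$ for $j>k$. Define

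$$\psi(u)=\sup_j\big(|\ell_j(u)|-m_j\big)^+ .$$

At $u_k$ the supremum is attained for $j=k$ and equals $-E(u_k)$. Hence $\ell_k\in\partial\psi(u_k)$, and $u_k$ is a critical point at level $0$. □

## 4. MINIMAX VALUES OF EVEN FUNCTIONS

In this section $g$ is odd in $t$, the functions $\Psi$ and $\psi$ are even and satisfy (B), and $\Psi(0)=\psi(0)=0$. In particular $\psi\ge0$.

**4.1. THEOREM.** — *Suppose in addition that $\Gamma$ is of class $C^1$ and (G) holds. There are numbers $\underline c_k\to\infty$ and $\overline c_k<\infty$, independent of $\Psi$ and $\psi$, with the following property. For all $k$ with $\underline c_k+\inf\Psi>0$, the function $I$ has pairs of critical points $\pm u_k$, distinct for distinct $k$, such that*

$$\underline c_k+\inf\Psi\le I(u_k)\le\overline c_k .$$

We first need a bound for the index. It is a form of the known estimates for nonlinear widths [5] [9], and we include a proof.

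**4.2. LEMMA.** — *Let $2<r<2^*$. If $K\subset H^1\setminus\{0\}$ is compact and symmetric, and $\|u\|\le\mu\|u\|_r$ on $K$, then $i(K)\le C(1+\mu)^N$.*

*Proof.* — Using a linear extension operator, we may assume that $\Omega$ is a cube and $\|u\|=1$ on $K$. Put $\theta=\frac12-\frac1r$ and $s=1-N\theta>0$. For a dyadic cube $Q$ of generation $j$, let $P_Q$ be the projection onto the $2^N-1$ Haar functions of $Q$. By the Sobolev-Poincaré inequality,

$$\|P_Qu\|_r\le C2^{-js}\|\nabla u\|_{L^2(Q)} .$$

Fix an integer $l\ge0$ and let $n_j=2^{Nl-s(j-l)}$. Call $Q$ *active* for $u$ if $j<l$, or if $j\ge l$ and $\int_Q|\nabla u|^2>1/n_j$. At most $C2^{Nl}$ cubes are active for a given $u$. If $\int u=0$ and $P_Qu=0$ for all active $Q$, then

$$\|u\|_r\le C\sum_{j\ge l}2^{-js}n_j^{-\theta}\le C2^{-l}.$$

Choose $l$, with $2^l$ comparable to $1+\mu$, so that this is impossible on $K$.

Then $K$ is covered by the set $\{\int u\neq0\}$ and the sets $\{Q\text{ is active},\ \int uh\ne0\}$, where $h$ is a Haar function of $Q$. These sets are relatively open and symmetric. Each carries an odd continuous function with values $\pm1$, and no point lies in more than $m\le C(1+\mu)^N$ of them.

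Take a finite subcover and an even partition of unity, and multiply its members by the corresponding signs. This gives an odd map of $K$ into the nonzero vectors of some $\mathbb R^n$ having at most $m$ nonzero coordinates. A Vandermonde matrix maps these vectors into $\mathbb R^m\setminus\{0\}$. So $i(K)\le m$. □

*Proof of Theorem 4.1.* — We use a pseudo-index in the sense of Benci [4]. Choose $b>0$ and $q_1>2$ with $\frac12t^2+G(x,t)\le b|t|^p/q_1+C$, and let

$$S=\{u\in H^1\setminus\{0\}:\|u\|^2=b\|u\|_p^p\}.$$

This set is closed, and $E\ge(\frac12-\frac1{q_1})\|u\|^2-C$ on it. With $K$ ranging over compact symmetric sets of index at least $k$, define

$$\underline c_k=\inf_{K\subset S}\ \max_KE,\qquad\overline c_k=\inf_{K\subset H^1_0\setminus\{0\}}\ \max_{u\in K,\,t\ge0}E(tu). \tag{17}$$

Then $\overline c_k<\infty$, and $\underline c_k\to\infty$ by Lemma 4.2.

Let $\mathcal H$ be the group of odd homeomorphisms of $H^1$ which fix every $u\in H^1_0$ with $E(u)\le0$. Let $\mathcal F_k$ be the family of compact symmetric sets $F\subset H^1$ such that $i(h(F)\cap S)\ge k$ for all $h\in\mathcal H$. Regularize $\psi$ by

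$$\psi_n(u)=\inf_v\Big\{\psi(v)+n\big(\sqrt{1+\|u-v\|^2}-1\big)\Big\}.$$

These are even convex boundary functions of class $C^1$. They are $n$-Lipschitz, vanish on $H^1_0$ and increase to $\psi$. Put $I_n=\Phi+\psi_n$ and

$$c_{k,n}=\inf_{F\in\mathcal F_k}\max_FI_n,\qquad c_k=\lim_{n\to\infty}c_{k,n}.$$

Taking $h=\mathrm{id}$, we see that $c_{k,n}\ge\underline c_k+\inf\Psi$.

For the upper bound, let $K\subset H^1_0\setminus\{0\}$ be as in (17). Take $t_1$ so large that $E(t_1u)\le0$ and $\|t_1u\|^2<b\|t_1u\|_p^p$ for $u\in K$. If $h\in\mathcal H$, then $h(t_1u)=t_1u$, while $\|h(tu)\|^2>b\|h(tu)\|_p^p$ for small $t>0$, uniformly on $K$. By Proposition 1.1 iv), the cone $\{tu:u\in K,\ 0\le t\le t_1\}$ belongs to $\mathcal F_k$. Since $I_n=E$ on it, $c_{k,n}\le\overline c_k$.

We claim that

$$c_k=\dots=c_{k+l}=c>0\quad\text{implies}\quad i(K_c)\ge l+1 .$$

The set $K_c$ is compact and symmetric and does not contain $0$. Suppose $i(K_c)\le l$. Let $N_\rho$ be the closed $\rho$-neighbourhood of $K_c$, which is empty if $K_c$ is. Choose $\rho$ with $0\notin N_{4\rho}$ and $i(N_{4\rho})\le l$. By Lemma 3.2 there is an $\alpha>0$ such that, for all large $n$,

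$$\|I_n'(u)\|\ge\alpha\quad\text{whenever }|I_n(u)-c|\le\alpha\text{ and }u\notin N_\rho .$$

The quantitative deformation lemma [22, Lemmas 2.3 and 3.1] provides $\varepsilon\in(0,c/3)$, independent of $n$, and odd homeomorphisms $h_n$ with two properties. They equal the identity where $|I_n-c|>2\varepsilon$, so that $h_n\in\mathcal H$. And they map $\{I_n\le c+\varepsilon\}\setminus\operatorname{int}N_{4\rho}$ into $\{I_n\le c-\varepsilon\}$.

Choose $F\in\mathcal F_{k+l}$ with $\max_FI_n\le c+\varepsilon$. By Proposition 1.1 i) and ii), $F\setminus\operatorname{int}N_{4\rho}\in\mathcal F_k$. Applying $h_n$, we get $c_{k,n}\le c-\varepsilon$ for all large $n$. This contradiction proves the claim.

So each positive $c_k$ is a critical value. If it is repeated in the sequence, then $K_{c_k}$ has index at least $2$ and is infinite. We can therefore select distinct pairs $\pm u_k\in K_{c_k}$. □

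**4.3. THEOREM.** — *Suppose that $N\ge3$, $\Gamma$ is smooth, and $g$ is odd and satisfies (AR). Then for every even convex l.s.c. boundary function $\psi$ with $\psi(0)=0$, the function $E+\psi$ has a sequence of critical values tending to $+\infty$.*

*Proof.* — The construction of $c_{k,n}$ and the bounds $\underline c_k\le c_{k,n}\le\overline c_k$ remain valid under (AR). Since $\psi_n$ is Lipschitz,

$$I_n(u)-q^{-1}\langle I_n'(u),u\rangle\ge\Big(\frac12-\frac1q\Big)\|\nabla u\|_2^2-C_n(1+\|u\|).$$

With $q_0\in(2,q)$ in place of $q$, the same expression also controls $\int G(u)$, and hence $\|u\|^2$. So each $I_n$ satisfies the classical Palais-Smale condition.

By the deformation argument above, $c_{k,n}$ is a critical value of $I_n$ whenever $\underline c_k>0$. Fix such a $k$ and let $u_n$ be a corresponding critical point. Then $R(u_n)=0$ and $E(u_n)\le\overline c_k$, so $(u_n)$ is bounded by Proposition 2.5. The second paragraph of the proof of Lemma 3.2 now shows that $c_k$ is a critical value of $E+\psi$. □

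**4.4. THEOREM (Weyl law).** — *Under the hypotheses of Theorem 4.1, assume that $G(x,t)/|t|^p\to1/p$ uniformly in $x$ as $|t|\to\infty$. Then the critical points $u_k$ can be chosen so that (4) holds, with a constant $\kappa=\kappa(N,p)>0$. The error term is uniform over all $\psi$ and all $\Psi\ge0$.*

*Proof.* — We may take $b=1$ in the definition of $S$. For a bounded open set $U$, define

$$d_k(U)=\inf_{K\subset H^1_0(U)\setminus\{0\}}\max_K\Big(\frac{\|\nabla u\|_2}{\|u\|_p}\Big)^{N\gamma},\qquad e_k=\inf_{K\subset H^1\setminus\{0\}}\max_K\Big(\frac{\|u\|}{\|u\|_p}\Big)^{N\gamma},$$

where again $K$ is compact and symmetric with $i(K)\ge k$. We have

$$\max_{t\ge0}\Big(\frac{t^2}2\|\nabla u\|_2^2-\frac{t^p}p\|u\|_p^p\Big)=\Big(\frac12-\frac1p\Big)\Big(\frac{\|\nabla u\|_2}{\|u\|_p}\Big)^{N\gamma}, \tag{18}$$

and $\|u\|^2=(\|u\|/\|u\|_p)^{N\gamma}$ on $S$. Hence, for every small $\varepsilon>0$,

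$$\underline c_k\ge\Big(\frac12-\frac1p-\varepsilon\Big)e_k-C_\varepsilon,\qquad\overline c_k\le\Big(\frac12-\frac1p+\varepsilon\Big)d_k(\Omega)+C_\varepsilon .$$

Let $Q$ be the unit cube and $\kappa_0=\inf_kd_k(Q)/k^\gamma$. This number is positive by Lemma 4.2 and Sobolev's inequality. We show that $d_k(\Omega)$ is asymptotic to $\kappa_0|\Omega|^{1-\gamma}k^\gamma$ and that $e_k$ is asymptotically at least as large. This gives (4) with $\kappa=(\frac12-\frac1p)\kappa_0$.

*The numbers $d_k$.* By scaling, $d_k(tU)=t^{N(1-\gamma)}d_k(U)$. If $U_1,U_2\subset U$ are disjoint, then

$$d_{k+l}(U)\le d_k(U_1)+d_l(U_2). \tag{19}$$

Indeed, projecting onto a finite dimensional subspace and passing to a small neighbourhood, we may restrict $K$ to polyhedra. Then (19) follows from Proposition 1.1 v), because the left-hand side of (18) is subadditive on functions with disjoint supports.

Fix $l$ and let $n=\lceil k/l\rceil$. As $k\to\infty$, the set $U$ contains $n$ disjoint cubes, each of volume $(1-o(1))|U|/n$. By (19),

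$$d_k(U)\le(1+o(1))\,n^\gamma|U|^{1-\gamma}d_l(Q).$$

Since $l$ is arbitrary,

$$\limsup_{k\to\infty}k^{-\gamma}d_k(U)\le\kappa_0|U|^{1-\gamma}. \tag{20}$$

Now take a cube $Q'\supset\overline\Omega$, and let $U=Q'\setminus\overline\Omega$ and $l=\lfloor k|U|/|\Omega|\rfloor$. By (19) and (20),

$$d_k(\Omega)\ge d_{k+l}(Q')-d_l(U)\ge\kappa_0\,(k/|\Omega|)^\gamma\big(|Q'|-|U|-o(1)\big).$$

As $|Q'|-|U|=|\Omega|$, this proves $d_k(\Omega)\sim\kappa_0|\Omega|^{1-\gamma}k^\gamma$.

*The numbers $e_k$.* Let $K\subset H^1\setminus\{0\}$ have index at least $k$, and let $\mu=\max_K\|u\|/\|u\|_p$. We want a lower bound for $\mu$, so we may assume $\mu\le Ck^{1/N}$. Fix $\varepsilon\in(0,1)$, $r\in(p,2^*)$ and $\zeta\in C_0^\infty(\Omega)$ with $0\le\zeta\le1$. Let $W=\{x\in\Omega:\zeta(x)<1\}$. Write $K=K_1\cup K_2$, where

$$K_1=\{u\in K:\|u\|_{L^p(W)}\ge\varepsilon\|u\|_p\},\qquad K_2=\{u\in K:\|u\|_{L^p(W)}\le\varepsilon\|u\|_p\}.$$

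On $K_1$, Hölder's inequality gives $\|u\|\le\mu\varepsilon^{-1}|W|^{1/p-1/r}\|u\|_r$. Choose $\zeta$ so that $|W|$ is small. Then Lemma 4.2 yields $i(K_1)\le\varepsilon k$ for large $k$, and thus $i(K_2)\ge(1-\varepsilon)k$.

On $K_2$ we have $\|\zeta u\|_p\ge(1-\varepsilon)\|u\|_p$ and $\|\nabla(\zeta u)\|_2\le(\mu+C_\zeta)\|u\|_p$. Using the set $\zeta K_2\subset H^1_0$, we obtain

$$d_{\lceil(1-\varepsilon)k\rceil}(\Omega)\le\Big(\frac{\mu+C_\zeta}{1-\varepsilon}\Big)^{N\gamma}.$$

Letting $k\to\infty$ and then $\varepsilon\to0$, we get $\liminf k^{-\gamma}e_k\ge\kappa_0|\Omega|^{1-\gamma}$. □

## 5. APPLICATIONS

In this section $\Gamma$ is smooth. The first result removes from [19, Corollaries 5.9 and 5.10] both the conditions on the growth of $B$ and the restriction $p\le(2N-2)/(N-2)$.

**5.1. THEOREM.** — *Let $B:\mathbb R\to[0,+\infty]$ be even, convex and l.s.c., with $B(0)=0$, and let $\beta=\partial B$. Let $g$ be odd in $t$. Suppose either that (G) holds, or that $N\ge3$ and (AR) holds. Then the problem*

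$$-\Delta u=g(x,u)\ \text{ in }\Omega,\qquad-\partial u/\partial n\in\beta(u)\ \text{ a.e. on }\Gamma$$

*has a sequence of solutions $\pm u_k\in H^2\cap L^\infty$ with $I(u_k)\to\infty$. For problem (1) with $2<p<2^*$ and any $\lambda\in\mathbb R$, they can be chosen to satisfy (4), uniformly in $B$.*

*Proof.* — The boundary function $\psi(u)=\int_\Gamma B(u)\,d\sigma$ is even and convex, and it is l.s.c. by Fatou's lemma. Theorems 4.1, 4.3 and 4.4 provide the critical points.

Let $u$ be one of them and let $\phi(t)=t\min\{|t|,M\}^{2s}$, with $M,s>0$. For small $\varepsilon>0$, the function $v=u-\varepsilon\phi(u)$ satisfies $\psi(v)\le\psi(u)$. So (6) gives

$$\int_\Omega\phi'(u)|\nabla u|^2\le C\int_\Omega(1+|u|^{p-1})|\phi(u)|. \tag{21}$$

Since $p<2^*$, Moser's iteration based on (21) bounds $\|u\|_\infty$ in terms of $\|u\|$. In particular $f=u+g(x,u)\in L^2$. Now $u$ minimizes $\frac12\|v\|^2+\psi(v)-\int fv$. By Brézis's theorem [7, Theorem 12], this minimizer belongs to $H^2$ and satisfies the boundary condition. □

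**5.2. THEOREM.** — *Let $2<p<2^*$, let $\mathcal C$ be any closed convex subset of $H^{1/2}(\Gamma)$ containing $0$, and set $\mathbb K=\{u\in H^1:u|_\Gamma\in\mathcal C\}$. Consider the variational inequality*

$$u\in\mathbb K:\quad\int_\Omega\nabla u\cdot\nabla(v-u)\ge\int_\Omega\big(\lambda u+|u|^{p-2}u\big)(v-u)\quad\forall v\in\mathbb K .$$

*If $\lambda<0$, it has a nontrivial solution. If $\mathcal C=-\mathcal C$, then for every $\lambda$ it has infinitely many pairs of solutions, with energies satisfying (4).*

*Proof.* — Let $\psi$ be the indicator function of $\mathbb K$. For $\lambda<0$ the origin is a local minimum, so Corollary 3.3 applies. The second assertion follows from Theorem 4.4. □

An example is $\mathcal C=\{|u|\le\varphi\text{ a.e.}\}$, where $\varphi:\Gamma\to[0,+\infty]$ is an arbitrary measurable function.

Finally, since our bounds do not depend on the boundary term, monotonicity can be dropped as well.

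**5.3. THEOREM.** — *Let $g$ be odd in $t$ and satisfy (G). Let $f\in C(\mathbb R)$ be odd, with $tf(t)\ge0$ for all $t$. Then the problem*

$$-\Delta u=g(x,u)\ \text{ in }\Omega,\qquad\partial u/\partial n+f(u)=0\ \text{ on }\Gamma$$

*has infinitely many weak solutions in $H^1\cap L^\infty$.*

*Proof.* — For $M_0>0$ let $\tilde f$ agree with $f$ on $[-M_0,M_0]$ and be constant on each side of this interval. Set $\Psi(u)=\int_\Gamma\int_0^u\tilde f(s)\,ds\,d\sigma$ and $\psi=0$. Then (B) holds and $\Psi\ge0$.

Fix $k$ with $\underline c_k>0$. By Theorem 4.1 there is a critical point $u$ with $\underline c_k\le I(u)\le\overline c_k$. Since $E(u)\le\overline c_k$ and $R(u)=0$, Theorem 2.1 bounds $\|u\|$ independently of $M_0$. The sign condition on $f$ gives (21), so $\|u\|_\infty$ is also bounded independently of $M_0$. For large $M_0$, the function $u$ therefore solves the original problem and has energy at least $\underline c_k$. Since $\underline c_k\to\infty$, there are infinitely many solutions. □

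## REFERENCES

[1] A. AMBROSETTI and P. H. RABINOWITZ, Dual variational methods in critical point theory and applications. *J. Funct. Anal.*, t. 14, 1973, p. 349-381.

[2] E. AMOROSO, Á. CRESPO-BLANCO, P. PUCCI and P. WINKERT, Superlinear elliptic equations with unbalanced growth and nonlinear boundary condition. arXiv:2305.17930.

[3] A. BAHRI and P.-L. LIONS, Morse index of some min-max critical points. I. Application to multiplicity results. *Comm. Pure Appl. Math.*, t. 41, 1988, p. 1027-1037.

[4] V. BENCI, On critical point theory for indefinite functionals in the presence of symmetries. *Trans. Amer. Math. Soc.*, t. 274, 1982, p. 533-572.

[5] M. Sh. BIRMAN and M. Z. SOLOMYAK, Piecewise polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.*, t. 73, 1967, p. 331-355.

[6] P. BOLLE, N. GHOUSSOUB and H. TEHRANI, The multiplicity of solutions in non-homogeneous boundary value problems. *Manuscripta Math.*, t. 101, 2000, p. 325-350.

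[7] H. BRÉZIS, Monotonicity methods in Hilbert spaces and some applications to nonlinear partial differential equations. In *Contributions to Nonlinear Functional Analysis*, Academic Press, 1971, p. 101-156.

[8] P. E. CONNER and E. E. FLOYD, Fixed point free involutions and equivariant maps. *Bull. Amer. Math. Soc.*, t. 66, 1960, p. 416-441.

[9] R. A. DEVORE, G. KYRIAZIS, D. LEVIATAN and V. M. TIKHOMIROV, Wavelet compression and nonlinear $n$-widths. *Adv. Comput. Math.*, t. 1, 1993, p. 197-214.

[10] E. R. FADELL and P. H. RABINOWITZ, Generalized cohomological index theories for Lie group actions with an application to bifurcation questions for Hamiltonian systems. *Invent. Math.*, t. 45, 1978, p. 139-174.

[11] M. GROMOV, Dimension, non-linear spectra and width. *Lecture Notes in Math.*, t. 1317, Springer, 1988, p. 132-184.

[12] L. JEANJEAN, Existence of solutions with prescribed norm for semilinear elliptic equations. *Nonlinear Anal.*, t. 28, 1997, p. 1633-1659.

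[13] P. JEBELEAN and G. MOROŞANU, Ordinary $p$-Laplacian systems with nonlinear boundary conditions. *J. Math. Anal. Appl.*, t. 313, 2006, p. 738-753.

[14] Y. LIOKUMOVICH, F. C. MARQUES and A. NEVES, Weyl law for the volume spectrum. *Ann. of Math.*, t. 187, 2018, p. 933-961.

[15] L. MAZUROWSKI, A Weyl law for the $p$-Laplacian. Preprint, 2019.

[16] N. S. PAPAGEORGIOU, V. D. RĂDULESCU and D. D. REPOVŠ, Robin problems with a general potential and a superlinear reaction. arXiv:1706.03560.

[17] K. PERERA, R. P. AGARWAL and D. O'REGAN, *Morse Theoretic Aspects of $p$-Laplacian Type Operators*. Amer. Math. Soc., 2010.

[18] M. STRUWE, The existence of surfaces of constant mean curvature with free boundaries. *Acta Math.*, t. 160, 1988, p. 19-64.

[19] A. SZULKIN, Minimax principles for lower semicontinuous functions and applications to nonlinear boundary value problems. *Ann. Inst. H. Poincaré, Anal. non linéaire*, t. 3, 1986, p. 77-109.

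[20] K. TANAKA, Morse indices at critical points related to the symmetric mountain pass theorem and applications. *Comm. Partial Differential Equations*, t. 14, 1989, p. 99-128.

[21] T. TAO, Global regularity of wave maps. I. Small critical Sobolev norm in high dimension. *Internat. Math. Res. Notices*, 2001, p. 299-328.

[22] M. WILLEM, *Minimax Theorems*. Birkhäuser, 1996.

[23] X. YU, Existence results for superlinear elliptic equations with nonlinear boundary value conditions. arXiv:1410.2703.
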